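# Bayesian Networks for Nonstandard Conditional Plausibility Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical criterion, *firm separation*, is defined. It is shown to give exactly the conditional independencies that hold for all algebraic conditional plausibility measures compatible with a dag, when conditioning on events of plausibility ⊥ is allowed. The matching counterexamples are {0,1}-valued conditional probability measures on binary variables. The dags for which d-separation remains sound are characterized. For variables with finite ranges, the usual construction of a Bayesian network can return the empty graph although every compatible dag lacks at most one edge, and finding a minimal compatible dag for a given order can take exponentially many independence tests. The same criterion determines which d-separations are stable for strictly positive probability measures, when error is measured by the worst-case total variation distance between conditional distributions.

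## 1. Introduction

Halpern (2001) proposed algebraic conditional plausibility measures as a common setting for Bayesian networks. His Theorem 4.5 states that all such measures satisfy the semi-graphoid properties. From it he deduces that Verma's (1986) construction yields a compatible network (Theorem 5.2) and that d-separation implies independence (Theorem 5.7 and Corollary 5.8).

These results need an assumption that is not in their statements. The proof of weak union, in case 3(a), infers that an event has plausibility other than ⊥ from the fact that one can condition on it. The axiom cited, Acc4, gives only the converse. The step is valid for *standard* measures, which include Halpern's main examples. It is not valid in general: full conditional probability measures are algebraic, and Cozman and Seidenfeld (2007) showed that they can violate weak union for this notion of independence.

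What, then, does a Bayesian network say about an arbitrary algebraic measure? I give an exact answer, for Halpern's symmetric notion of independence and variables with finite ranges. The answer, firm separation, can be computed by two d-separation tests, each in a graph with one extra node. It is sound even without the cancellation axiom Alg4, and it cannot be improved even for {0,1}-valued measures on binary variables. It is also exactly what remains if standardness is kept and Alg4 is dropped. This settles, for Alg4, Halpern's question of whether his axioms are needed.

Four further results follow. Here $n$ is the number of variables.

- D-separation is sound for all algebraic measures compatible with $G$ iff, for every nonadjacent pair $u,v$, the moral graph of their ancestors lacks only the edge $uv$.
- Verma's construction can return no edges when every compatible dag has at least $\binom n2-1$. No larger gap is possible.
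- A minimal compatible dag for a given order can be found with $\binom n2$ independence tests in the standard case. In general, a deterministic algorithm needs at least $2^{n-2}-1$.
- Suppose that a strictly positive probability measure satisfies the independencies defining a network to within $\epsilon$, in worst-case total variation. Then each firm separation holds to within $2n\epsilon$. Every other d-separation can fail by $1-\epsilon$.

The closest earlier work is that of Cozman and Seidenfeld (2007) and Cozman (2013), who study graphoid properties and networks for full conditional probabilities. Vantaggi (2002) gives a separation criterion for a stronger notion of independence. Moral (2005) and De Bock and de Cooman (2015) give asymmetric criteria for irrelevance in imprecise probability. Kenig (2021) shows that all d-separations are stable if error is measured by conditional mutual information. I know of no earlier exact criterion for the notion considered here, even for probability.

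Sections 2 and 3 review plausibility and independence. Section 4 presents the criterion and the lower bounds, Section 5 treats approximate independence, and Section 6 concludes. The two longer proofs are in the appendix.

## 2. Algebraic Conditional Plausibility Measures

Let $V$ be a set of $n$ variables with finite ranges, and let $W$ be the product of the ranges. For $x\in W$ and $S\subseteq V$, write $x_S$ for the event that the variables in $S$ have the values they have in $x$.

The following definitions are Halpern's, with all subsets of $W$ measurable. A *conditional plausibility space* (cps) has a nonempty family $\mathcal F'$ of events, closed under supersets. It assigns to each $E\subseteq W$ and $F\in\mathcal F'$ a value $\mathrm{Pl}(E|F)$ in a partially ordered set with least element $\bot$ and greatest element $\top$. The value is monotone in $E$, and

$$\mathrm{Pl}(\emptyset|F)=\bot,\qquad \mathrm{Pl}(W|F)=\top,\qquad \mathrm{Pl}(E|F)=\mathrm{Pl}(E\cap F|F).$$

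I assume that $\bot\ne\top$. The cps is *acceptable* if $\mathrm{Pl}(E|F)\neq\bot$ implies $E\cap F\in\mathcal F'$ (this is Acc4). It is *standard* if $\mathcal F'=\{E:\mathrm{Pl}(E|W)\ne\bot\}$. An acceptable cps is *algebraic* if there are operations $\oplus$ and $\otimes$ with these properties:

**Alg1.** $\mathrm{Pl}(E\cup E'|F)=\mathrm{Pl}(E|F)\oplus\mathrm{Pl}(E'|F)$ for disjoint $E,E'$.

**Alg2.** $\mathrm{Pl}(E\cap E'|F)=\mathrm{Pl}(E|E'\cap F)\otimes\mathrm{Pl}(E'|F)$ whenever $E'\cap F\in\mathcal F'$.

**Alg3.** $d\otimes(d_1\oplus\cdots\oplus d_r)=(d\otimes d_1)\oplus\cdots\oplus(d\otimes d_r)$, provided that every pair multiplied is in $Dom(\otimes)$ and both tuples summed are in $Dom(\oplus)$.

**Alg4.** For $(d,e),(d',e)\in Dom(\otimes)$ with $e\ne\bot$, $d\otimes e\le d'\otimes e$ implies $d\le d'$.

Here $Dom(\otimes)$ consists of the pairs that occur on the right of Alg2, and $Dom(\oplus)$ of the tuples $(\mathrm{Pl}(E_1|F),\ldots,\mathrm{Pl}(E_r|F))$ with the $E_j$ pairwise disjoint.

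My counterexamples select a single most normal world, as in Stalnaker's (1968) semantics for conditionals.

**Definition 2.1:** Given a linear order on $W$, let $m(F)$ be the least world in $F$. The associated *order measure* is defined for all nonempty $F$ by $\mathrm{Pl}(E|F)=1$ if $m(F)\in E$, and $\mathrm{Pl}(E|F)=0$ otherwise. ∎

**Lemma 2.2:** *Order measures are algebraic.*

**Proof:** Take $\oplus=\max$ and $\otimes=\min$. Alg2 holds because $m(F)\in E'$ implies $m(E'\cap F)=m(F)$. The other conditions are immediate. ∎

Ordinary addition and multiplication also satisfy Alg1 and Alg2 here, so an order measure is a full conditional probability measure.

## 3. Independence

For $K\subseteq S\subseteq V$ and $A$ disjoint from $S$, write $\mathrm{Ir}(A;S,K)$ if

$$\mathrm{Pl}(x_A|x_S)=\mathrm{Pl}(x_A|x_K)\quad\text{for all }x\text{ with }x_S\in\mathcal F'.$$

That is, given $K$, the rest of $S$ is irrelevant to $A$. For an order measure, this says that $m(x_S)$ and $m(x_K)$ always agree on $A$. For disjoint $A,B,C$, Halpern's conditional independence $I(A,B|C)$ is the conjunction of $\mathrm{Ir}(A;B\cup C,C)$ and $\mathrm{Ir}(B;A\cup C,C)$.

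The next lemma collects the parts of Halpern's proof that do not use cancellation. Cozman and Seidenfeld (2007) give the corresponding rules for probability.

**Lemma 3.1:** *Every acceptable cps satisfying Alg1–3 obeys these rules.*

*R1. If $\mathrm{Ir}(A;S,K)$ and $A'\subseteq A$, then $\mathrm{Ir}(A';S,K)$.*

*R2. For $K\subseteq C\subseteq S$, $\mathrm{Ir}(A;S,K)$ holds iff both $\mathrm{Ir}(A;S,C)$ and $\mathrm{Ir}(A;C,K)$ hold.*

*R3. If $\mathrm{Ir}(A;S,K)$ and $\mathrm{Ir}(A';S\cup A,K\cup A)$, then $\mathrm{Ir}(A\cup A';S,K)$.*

**Proof:** R1 follows from Alg1 by summing over the values of $A\setminus A'$. The "if" part of R2 holds because $\mathcal F'$ is closed under supersets.

For the "only if" part, suppose that $x_C\in\mathcal F'$, and put $d=\mathrm{Pl}(x_A|x_K)$. Let $E_1,\ldots,E_r$ be those events $y_S\subseteq x_C$ whose plausibility given $x_C$ is not $\bot$, and put $d_j=\mathrm{Pl}(E_j|x_C)$. Each $E_j$ is in $\mathcal F'$, so $\mathrm{Pl}(x_A|E_j)=d$. By Alg1, terms equal to $\bot$ can be dropped from sums. Hence $\bigoplus_j d_j=\top$, and

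$$\mathrm{Pl}(x_A|x_C)=\bigoplus_j\mathrm{Pl}(x_A\cap E_j|x_C)=\bigoplus_j(d\otimes d_j)=d\otimes\top=d.$$

Alg3 applies because both sums come from disjoint events, and $d\otimes d_j$ and $d\otimes\top$ are instances of Alg2. This proves $\mathrm{Ir}(A;C,K)$, and $\mathrm{Ir}(A;S,C)$ follows.

For R3, suppose that $x_S\in\mathcal F'$. If $\mathrm{Pl}(x_A|x_S)=\mathrm{Pl}(x_A|x_K)$ is $\bot$, then both sides of the desired equation are $\bot$, by monotonicity. Otherwise $x_{S\cup A}\in\mathcal F'$, and Alg2 writes both sides as the same product. ∎

**Example 3.2:** Order $\{0,1\}^3$ by the cost $4x_3+2x_2+[x_1\ne x_2x_3]$, where brackets denote an indicator. In $m(x_S)$, each of the variables 2 and 3 is 0 unless it is in $S$, and variable 1 is their product unless it is in $S$. Thus $I(3,\{1,2\}|\emptyset)$ holds and $I(3,1|2)$ fails, contrary to weak union. The dag whose only edge is $1\to2$ is compatible with this measure, yet it d-separates 1 from 3 given 2. ∎

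## 4. Bayesian Networks

### 4.1 Markov Conditions

Let $G$ be a dag on $V$. Write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its *family*, and $\mathrm{An}(S)$ for $S$ together with its ancestors. A set $Z$ is *ancestral* if $\mathrm{An}(Z)=Z$. Its *moral graph* joins two nodes if both lie in $\mathrm{fa}(v)$ for some $v\in Z$. By the theorem of Lauritzen, Dawid, Larsen, and Leimer (1990), $C$ d-separates $A$ from $B$ iff it separates them in the moral graph of $\mathrm{An}(A\cup B\cup C)$.

**Definition 4.1:** An *ordered dag* $(G,\preceq)$ is a dag with a partial order such that $u\prec v$ for every edge $u\to v$. Let $N(v)=\{u:v\not\preceq u\}$. A cps is *Markov* for $(G,\preceq)$ if

$$I(v,\;N(v)\setminus\mathrm{pa}(v)\mid\mathrm{pa}(v))\quad\text{for all }v.\qquad∎$$

If $\preceq$ is the ancestor order, then $N(v)$ is the set of nondescendants of $v$, and this is Halpern's *compatibility* with $G$. The ancestor order is meant when no order is named.

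If $\preceq$ is linear, then $N(v)$ is the set of predecessors of $v$. Verma's construction takes a linear order and chooses each $\mathrm{pa}(v)$ to be minimal subject to the displayed condition.

### 4.2 Firm Separation

A *head* of a set $S$ is a node $v\in S$ such that $S\subseteq\mathrm{fa}(v)$. A set has at most one head. Starting from $S$, repeatedly replace the current set by the parent set of its head. Successive heads decrease in $\preceq$, so this stops at a set $T(S)$ with no head, possibly the empty set. Write ${\downarrow}S=\{u:u\preceq s\text{ for some }s\in S\}$, and put

$$L(S)={\downarrow}T(S).$$

**Definition 4.2:** Let $A,B,C$ be disjoint, with $A$ and $B$ nonempty. Add to $G$ a new node $\omega$ with parent set $L(B\cup C)$. Say that $C$ *shields $A$ from $B$* if $C\cup\{\omega\}$ d-separates $A$ from $B$ in the enlarged dag. Say that $C$ *firmly separates* $A$ and $B$ if it shields each from the other. ∎

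Firm separation implies d-separation, and it can be tested in polynomial time. The next two propositions are proved in the appendix.

**Proposition 4.3:** *If $C$ shields $A$ from $B$, then $\mathrm{Ir}(A;B\cup C,C)$ holds in every Markov acceptable cps satisfying Alg1–3.*

**Proposition 4.4:** *If $C$ does not shield $A$ from $B$, then $\mathrm{Ir}(A;B\cup C,C)$ fails for some Markov order measure on binary variables.*

**Theorem 4.5:** *For every ordered dag, $C$ firmly separates $A$ and $B$ iff $I(A,B|C)$ holds for all Markov members of any one of the following classes:*

*(a) acceptable cps's satisfying Alg1–3;*

*(b) standard acceptable cps's satisfying Alg1–3;*

*(c) algebraic cps's;*

*(d) order measures on binary variables.*

**Proof:** Class (a) contains the others, so Proposition 4.3 gives one direction. Proposition 4.4 and Lemma 2.2 give the other for (a), (c), and (d).

For (b), replace an order measure Pl by the pair $(\mathrm{Pl}(E|F),\,|E\cap F|/|F|)$, with coordinatewise order and operations. The result is standard and acceptable, and satisfies Alg1–3. It has the same independencies as Pl, since the uniform measure satisfies every independence statement. ∎

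For example, consider the chain $1\to2\to\cdots\to n$, and suppose that $C$ firmly separates two nodes $i<j$. Then $C$ contains a node between them. Moreover, $C\cup\{j\}$ has a head, since otherwise $i$ and $j$ are both parents of $\omega$. Hence $C=\{j-1\}$. Even $I(1,4|2)$ can fail.

The counterexamples can be combined by a product construction, in the manner of Geiger and Pearl (1988).

**Corollary 4.6:** *Every ordered dag has a Markov order measure, on variables with finite ranges, whose independencies between nonempty sets are exactly the firm separations.*

**Proof:** Take a nonempty list of $r$ binary Markov order measures that includes a counterexample to each statement that is not a firm separation. Give each variable the range $\{0,1\}^r$, so that a world is an $r$-tuple of binary worlds, and order these tuples lexicographically. Each event $x_S$ is a product, so its least world is found coordinatewise. Thus a statement holds iff it holds for all $r$ measures. ∎

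### 4.3 When D-Separation Is Sound

**Theorem 4.7:** *The following are equivalent for a dag $G$.*

*(a) Every d-separation in $G$ is an independence of every algebraic cps compatible with $G$.*

*(b) For all distinct nonadjacent $w,w'$, the moral graph of $\mathrm{An}(\{w,w'\})$ has every edge other than $ww'$.*

**Proof:** By Theorem 4.5, (a) says that every d-separation is firm.

Suppose that (b) fails. Then the moral graph of some $Z=\mathrm{An}(\{w,w'\})$ has distinct nonadjacent nodes $b,s$ with $b\notin\{w,w'\}$. Let $S=Z\setminus\{b\}$. A head of $S$ would have to be $w$ or $w'$, and would make them adjacent. So $L(S)=Z$. Hence $S\setminus\{s\}$ d-separates $b$ from $s$ but does not shield $b$ from $s$.

Suppose that some d-separation is not firm. Lemma A.2 in the appendix gives a headless set $T$ and nodes $u\in T$ and $b\in\mathrm{An}(T)\setminus T$ that are nonadjacent in the moral graph of $\mathrm{An}(T)$. There are distinct nonadjacent $w,w'\in T$ with $b,u\in\mathrm{An}(\{w,w'\})$. Indeed, if $T$ has several maximal elements, two of them will do. If it has only one, $w$, take $w'\in T\setminus\mathrm{fa}(w)$. Since $b\notin\{w,w'\}$, (b) fails. ∎

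Naive Bayes networks satisfy (b). A chain of four nodes does not, and neither does any dag with both an edge and an isolated node.

### 4.4 Constructing a Network

**Theorem 4.8:** *For each $n\ge2$ there is an order measure on $n$ variables with finite ranges for which Verma's construction, in the order $1,\ldots,n$, returns the empty graph, while every compatible dag, in any order, has at least $\binom n2-1$ edges.*

**Proof:** Apply Corollary 4.6 to the empty graph with the linear order $1<\cdots<n$. The measure is Markov, so the construction returns the empty graph.

In this ordered dag, a set $S$ with $|S|\ge2$ has no head, and $L(S)=\{1,\ldots,\max S\}$. So if $I(A,B|C)$ holds for nonempty $A,B$ and $|B\cup C|\ge2$, then every node of $A$ is larger than every node of $B$. By symmetry, no such independence holds with $C\ne\emptyset$.

Let $H$ be a compatible dag. It follows that a node of $H$ with a nondescendant other than a parent must be a root. If $u$ and $v$ are nonadjacent, then one of them, say $u$, is a nondescendant of the other. So $v$ is a root. Then $v$ is a nondescendant of $u$, so $u$ is a root too. Finally, $H$ has at most two roots, since the smallest of three would be independent of a set containing two larger nodes. Thus at most one pair is nonadjacent. ∎

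The bound is best possible. Whenever the construction returns the empty graph, $I(1,2|\emptyset)$ holds, so the complete dag in that order, with the edge $1\to2$ removed, is compatible.

No efficient procedure based on independence tests can replace the construction. A *test* asks whether $I(A,B|C)$ holds, for disjoint $A,B,C$ with $A,B$ nonempty. A compatible dag is *minimal* if no dag obtained by deleting some of its edges is compatible.

**Theorem 4.9:** *Consider the problem of finding a minimal compatible dag whose edges respect the order $1,\ldots,n$, where $n\ge3$. For standard algebraic cps's, $\binom n2$ tests suffice. For order measures on variables with finite ranges, every deterministic algorithm that learns about the measure only through tests needs at least $2^{n-2}-1$ of them in the worst case.*

**Proof:** In the standard case the semi-graphoid properties hold. By weak union, the parent sets allowed for $v$ in Verma's construction are closed under adding predecessors. So a minimal one is found by starting with all predecessors and trying once to delete each. The resulting dag is compatible (Verma, 1986), and it is minimal by decomposition.

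For the lower bound, let $n-1\in P\subseteq\{1,\ldots,n-1\}$. Let $G_P$ consist of the complete dag on $1,\ldots,n-1$, together with the node $n$ with parent set $P$. Let $\mathrm{Pl}_P$ be the measure of Corollary 4.6 for $G_P$ with its ancestor order.

Suppose that $\mathrm{Pl}_P$ satisfies $I(A,B|C)$. The nodes other than $n$ are pairwise adjacent, so we may assume that $B=\{n\}$, and d-separation then forces $P\subseteq C$. If $C\ne P$, then $C\cup\{n\}$ has no head and $L(C\cup\{n\})=V$, so $A$ is not shielded. Thus a test succeeds for $\mathrm{Pl}_P$ only if its conditioning set is $P$.

For $P=\{1,\ldots,n-1\}$ no test succeeds, so the algorithm must return the complete dag. If it makes fewer than $2^{n-2}-1$ tests on this input, some other $P$ never occurs as a conditioning set. It then returns the complete dag for that $\mathrm{Pl}_P$ too, although $G_P$ is compatible. ∎

## 5. Approximate Independence

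The criterion also matters when there are no null events. For a strictly positive probability measure $\mu$, let $\delta(A;S,K)$ be the largest total variation distance between the distributions of $A$ given $x_S$ and given $y_S$, over all $x,y$ that agree on $K$. The *error* of $I(A,B|C)$ is the larger of $\delta(A;B\cup C,C)$ and $\delta(B;A\cup C,C)$. It is 0 iff the statement holds. Call $\mu$ *$\epsilon$-Markov* if each statement in Definition 4.1 has error at most $\epsilon$.

**Theorem 5.1:** *If $C$ firmly separates $A$ and $B$, then $I(A,B|C)$ has error at most $2n\epsilon$ for every strictly positive $\epsilon$-Markov measure. Otherwise, for every $\epsilon>0$, it has error at least $1-\epsilon$ for some strictly positive $\epsilon$-Markov measure on binary variables.*

**Proof:** The first claim is proved in the appendix, along with Proposition 4.3.

For the second, we may assume that $C$ does not shield $A$ from $B$. Take the order measure of Proposition 4.4, and give its $j$th world probability proportional to $\eta^j$. As $\eta\to0$, the distribution given any nonempty $F$ tends to the point mass at $m(F)$. So the errors of the Markov statements tend to 0. On the other hand, for some $x$ the worlds $m(x_{B\cup C})$ and $y=m(x_C)$ differ on $A$. Since $m(y_{B\cup C})=y$, the error of $I(A,B|C)$ tends to 1. ∎

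## 6. Conclusion

Standardness and cancellation are both needed for d-separation. Dropping either one, or both, leaves exactly the firm separations. These are also exactly the d-separations that survive small errors in conditional probabilities, in the sense of Section 5.

Two questions remain. Corollary 4.6 uses large ranges, and so do the lower bounds of Theorems 4.8 and 4.9; I do not know whether binary variables suffice there. It would also be interesting to find the exact criterion when distributivity is dropped in place of cancellation.

## Appendix A. Proofs

Fix $A,B,C$, and put $S=B\cup C$, $T=T(S)$, and $L=L(S)$. Let $M_0$ be the moral graph of $\mathrm{An}(A\cup S)$. Obtain $M$ from $M_0$ by adding the nodes of $L$ and all edges between them. The set $L$ is ancestral. So, by the moralization theorem, $C$ shields $A$ from $B$ iff it separates them in $M$.

**Proposition 4.3:** *If $C$ shields $A$ from $B$, then $\mathrm{Ir}(A;B\cup C,C)$ holds in every Markov acceptable cps satisfying Alg1–3.*

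**Proof:** Consider triples $(U,R,K)$ with $K\subseteq R$ and $U\cap R=\emptyset$. The *cells* of such a triple are $L(R)$ and the sets $\mathrm{fa}(w)$ for $w\in U\cup\mathrm{An}(R)$. The triple is *closed* if every cell that meets $U$ is contained in $U\cup K$.

Let $U$ be the set of nodes reachable from $A$ in $M$ without entering $C$. It contains $A$ and avoids $S$. The cells of $(U,S,C)$ are cliques of $M$, so this triple is closed. By R1, it therefore suffices to prove $\mathrm{Ir}(U;R,K)$ for every closed triple. I use induction on $|U\cup{\downarrow}R|$. The claim is trivial if $U=\emptyset$ or $K=R$, so assume otherwise.

*Case 1: $U\not\subseteq{\downarrow}R$.* Let $v$ be maximal in $U\setminus{\downarrow}R$, and put $U'=U\setminus\{v\}$. Then $v$ is maximal in $U\cup{\downarrow}R$. No cell of $(U',R,K)$ contains $v$, so this triple is closed, and $\mathrm{Ir}(U';R,K)$ holds by induction. Since $\mathrm{fa}(v)$ meets $U$,

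$$\mathrm{pa}(v)\subseteq K\cup U'\subseteq R\cup U'\subseteq N(v).$$

The Markov condition and R2 give $\mathrm{Ir}(v;R\cup U',K\cup U')$. Now apply R3.

*Case 2: $U\subseteq{\downarrow}R$.* Since $K\ne R$, no cell containing $R$ meets $U$. Hence $R$ has a head $v$, for otherwise $L(R)={\downarrow}R$ would be such a cell. For the same reason, $\mathrm{fa}(v)$ is disjoint from $U$.

All nodes of $U$ are strictly below $v$. The cells of $(U,\mathrm{pa}(v),K\setminus\{v\})$ are among the original cells and do not contain $v$. So this triple is closed, and induction gives $\mathrm{Ir}(U;\mathrm{pa}(v),K\setminus\{v\})$. The Markov condition and R1 give $\mathrm{Ir}(U;\mathrm{fa}(v),\mathrm{pa}(v))$. By R2, $\mathrm{Ir}(U;\mathrm{fa}(v),K\setminus\{v\})$ holds. Since

$$K\setminus\{v\}\subseteq K\subseteq R\subseteq\mathrm{fa}(v),$$

R2 now gives $\mathrm{Ir}(U;R,K)$. ∎

**Proof of the first claim of Theorem 5.1:** Shrinking $U$ cannot increase $\delta(U;R,K)$. For $K\subseteq K'\subseteq R'\subseteq R$, we also have

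$$\begin{aligned}
\delta(U;R',K')&\le\delta(U;R,K),\\
\delta(U;R,K)&\le 2\delta(U;R,R')+\delta(U;R',K),\\
\delta(U\cup\{v\};R,K)&\le\delta(U;R,K)+\delta(v;R\cup U,K\cup U).
\end{aligned}$$

The first two follow from convexity and the triangle inequality, since a distribution given $x_{R'}$ is an average of distributions given events $y_R\subseteq x_{R'}$. For the third, change first the marginal on $U$ and then the conditional distribution of $v$.

Use these inequalities in place of R1–3 in the induction above. Case 1 adds at most $\epsilon$ to the error, and Case 2 adds at most $2\epsilon$. There are at most $n$ steps. ∎

The counterexamples come from *systems of equations* on binary variables. Such a system has an equation $x_v=g_v(x)$ for each $v$, with acyclic dependencies, and weights $\lambda_v$ that are distinct powers of 2. Order the worlds by the cost

$$\sum_v\lambda_v\,[x_v\ne g_v(x)].$$

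The cost determines which equations are violated, and these determine the world. So the order is linear. Each weight exceeds the sum of all smaller weights.

The next lemma is the heart of the construction. It shows that a node can be made to depend on a headless set that lies above it, and the Markov conditions will not detect this.

**Lemma A.1:** *The order measure of a system is Markov for $(G,\preceq)$ in each of the following cases.*

*(a) Every $g_v$ depends only on $\mathrm{pa}(v)$.*

*(b) There are a headless set $T$ and a node $b\in L\setminus T$, where $L={\downarrow}T$, such that $g_b=\bigwedge_{t\in T}x_t$, the weight $\lambda_b$ is the smallest, $g_v=0$ for all other $v\in L$, and $g_v$ depends only on $\mathrm{pa}(v)$ for $v\notin L$.*

**Proof:** In case (a), put $L=\emptyset$. I use the following observation.

(∗) If $Z\supseteq L$ is ancestral and $Y\subseteq Z$, then $m(x_Y)$ satisfies all equations outside $Z$. Its restriction to $Z$ is the unique assignment that minimizes the cost of the equations in $Z$, subject to $x_Y$.

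Indeed, the equations in $Z$ mention only $Z$, and the others can be solved in topological order. Note also that $N(v)$ and $N(v)\cup\{v\}$ are ancestral.

Suppose that $v\notin L$, so that $L\subseteq N(v)$. By (∗), both $m(x_{N(v)})$ and $m(x_{\mathrm{pa}(v)})$ give $v$ the value $g_v(x)$. The event $x_{\mathrm{fa}(v)}$ fixes the cost of the equation for $v$. So, by (∗), the restrictions of $m(x_{\mathrm{fa}(v)})$ and $m(x_{\mathrm{pa}(v)})$ to $N(v)$ solve the same minimization problem, and they agree. These are the two halves of the Markov condition at $v$.

Now suppose that $v\in L$, so that $v\preceq t$ for some $t\in T$. Let $Y$ be one of $N(v)$, $\mathrm{fa}(v)$, and $\mathrm{pa}(v)$. Then $T\not\subseteq Y$. For $t\notin N(v)$, while $T\subseteq\mathrm{fa}(v)$ would force $v=t$ and make $v$ a head of $T$.

I claim that $m(x_Y)$ is 0 on $L\setminus Y$. Apply (∗) to the ancestral set $Y\cup L$. The equations in $Y\setminus L$ have fixed cost: there are any only when $Y=N(v)$, and then their parents lie in $Y$. Setting a free variable $u\in L\setminus\{b\}$ to 1 costs $\lambda_u$ and saves at most $\lambda_b$. So all such variables are 0. One of them is in $T$, so $g_b=0$, and $b$ is also 0 if it is free. This proves the claim.

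It follows that $m(x_{N(v)})$ and $m(x_{\mathrm{pa}(v)})$ both give $v$ the value 0. It also follows that $m(x_{\mathrm{fa}(v)})$ and $m(x_{\mathrm{pa}(v)})$ agree on $L\setminus\{v\}$. Both satisfy all equations outside $L$, so they agree on the ancestral set $N(v)$. ∎

Let $S=S_0,S_1,\ldots,S_k=T$ be the sets met in computing $T(S)$, and let $v_i$ be the head of $S_i$ for $i<k$. Call the $v_i$ *the heads*, and put $\Sigma=\bigcup_iS_i$. Since $S_i\setminus\{v_i\}\subseteq S_{i+1}=\mathrm{pa}(v_i)$, a node leaves the sequence only by becoming a head. This gives three facts.

F1. $\Sigma$ consists of $T$ and the heads, and each head is strictly above every node of $T$. Thus $\Sigma\cap L=T$.

F2. The parents of a head lie in $\Sigma$. Thus $Q=\Sigma\cup L$ is ancestral, and equals $\mathrm{An}(S)\cup L$.

F3. Two distinct members of $\mathrm{fa}(v_i)$ that are not both in $T$ are adjacent in $G$. For if neither is $v_i$, the first to become a head has the other as a parent.

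**Lemma A.2:** *Suppose that $C$ d-separates $A$ from $B$ but does not shield $A$ from $B$. Then there are $u\in T$ and $b\in L\setminus T$, not joined by an edge of $M_0$, and directed paths in $G$, possibly of length 0,*

- *$\sigma$ from $u$ to some $s\in B$, whose nodes after $u$ are heads and which meets $S$ only in $s$;*
- *$\rho$ from $b$ to some $a\in A$, whose nodes after $b$ lie outside $Q$.*

**Proof:** Let $\pi$ be a shortest path in $M$ from $A$ to $B$ that avoids $C$. It has no chords, and it meets $S$ only in its last node $s$. By d-separation, it uses an edge $bu$ that is not in $M_0$; let $b$ be the end nearer to $A$. Both ends are in the clique $L$. So they are the only nodes of $\pi$ in $L$, and all other edges of $\pi$ are in $M_0$.

The nodes $b$ and $u$ are not both in $T$. If $k=0$, this is because $T=S$ and $b\notin S$. If $k>0$, it is because $T=\mathrm{pa}(v_{k-1})$ is a clique of $M_0$.

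Call the nodes of $\mathrm{An}(A)\setminus Q$ *outer*. By F2, each has a directed path to $A$ that stays outside $Q$. Every edge of $\pi$ other than $bu$ lies in the family of a head or of an outer node, since the family of a node in $L$ is contained in $L$.

Let $\sigma$ be the part of $\pi$ from $u$ to $s$. No node of $\sigma$ lies in the family of an outer node, since that would give a path in $M_0$ from $A$ to $s$ avoiding $C$. So each edge of $\sigma$ lies in the family of a head, and all nodes of $\sigma$ are in $\Sigma$. By F1, $u\in T$ and the later nodes are heads. By F3, $\sigma$ is a trail in $G$. Its first edge, if any, points away from $u$. It has no head-to-head node, since the two parents would form a chord of $\pi$. Hence $\sigma$ is directed.

Since $u\in T$, we have $b\in L\setminus T$, so $b\notin\Sigma$. Either $b\in A$, or the edge of $\pi$ preceding $b$ lies in the family of an outer node, which is then a child of $b$. In both cases $\rho$ exists. ∎

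**Proposition 4.4:** *If $C$ does not shield $A$ from $B$, then $\mathrm{Ir}(A;B\cup C,C)$ fails for some Markov order measure on binary variables.*

**Proof:** *Case 1: some $a\in A$ and $s\in B$ are not d-separated by $C$.* I adapt the parity construction of Geiger, Verma, and Pearl (1990), which Halpern also uses. By their Lemma 9, there is a trail $q$ from $s$ to $a$, not blocked by $C$, together with a directed path from each head-to-head node of $q$ to $C$. These paths are pairwise disjoint and meet $q$ only in their first nodes. Cut each at its first node in $C$, and let $G'$ be the subgraph formed by $q$ and these paths.

Let $g_v$ be the sum modulo 2 of the parents of $v$ in $G'$, the empty sum being 0. Give the smallest weights to the *sources*, the nodes of $q$ with no parent in $G'$. By Lemma A.1(a), the measure is Markov.

Fix all variables in $C$ at 0. If $x_s=0$, the least world is identically 0. Suppose that $x_s=1$. The world that is 1 exactly on the nodes of $q$ that are not head-to-head violates only the equations of sources. Hence so does the least world. In it, each head-to-head node of $q$ equals its descendant in $C$, so its two neighbors on $q$ are equal. Following $q$ gives $x_a=x_s=1$. Thus $\mathrm{Ir}(a;C\cup\{s\},C)$ fails, and by R1 and R2 so does $\mathrm{Ir}(A;S,C)$.

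*Case 2: $C$ d-separates $A$ from $B$.* Take $u,b,s,a,\sigma,\rho$ from Lemma A.2. Each $y\in\Sigma\setminus S$ is a parent of some head. Choose one such head $h(y)$, taking the next node of $\sigma$ when $y$ is on $\sigma$. Define a system as follows.

- For a head $v$, let $g_v=\bigwedge_{y:h(y)=v}x_y$, the empty conjunction being 1.
- Let $g_b=\bigwedge_{t\in T}x_t$.
- Let each later node of $\rho$ copy its predecessor.
- Let every other $g_v$ be 0.

The dependencies are acyclic. Give $b$ the smallest weight and the heads the largest weights. By Lemma A.1(b), the measure is Markov.

The path $\rho$ avoids $S$, and no equation off $\rho$ mentions its nodes. So every world $m(x_S)$ satisfies the equations on $\rho$. In it, $a$ has value 1 iff every node of $T$ does.

First set all of $S$ to 1. Setting all of $\Sigma$ to 1 satisfies the equations of the heads, so the least world satisfies them too. Iterating $h$ leads from any node of $\Sigma\setminus S$ to a node of $S$. Therefore the least world is 1 throughout $\Sigma$, and gives $a$ the value 1.

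Now set $s$ to 0 and the rest of $S$ to 1. The equations of the heads can again be satisfied, by setting the nodes of $\sigma$ to 0 and the rest of $\Sigma$ to 1. So the least world satisfies them. If it were 1 throughout $T$, these equations would make it 1 throughout $\Sigma$, which contains $s$. Hence it gives $a$ the value 0.

The two settings of $S$ agree on $C$, so $\mathrm{Ir}(A;S,C)$ fails. ∎
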